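# Exact minimax inference for the linear coefficient of partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the linear coefficient of a partially linear single-index model can be estimated, uniformly over the link and the index. The answer is governed by the distance $\kappa$ from the linear covariate to the sums of two ridge functions of the other covariates. For every known design with normal index covariates, the minimax error is $\sigma/(\kappa\sqrt n)$ up to universal constants. The dimension is arbitrary, the link is any bounded measurable function, and the linear covariate may be a deterministic function of the others. The upper bound extends to endogenous covariates, inconsistent first-stage estimates and, with a smaller distance, strongly log-concave designs. For unknown designs of fixed dimension, we construct uniformly valid confidence intervals whose length has the optimal leading constant at high confidence levels.

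## 1. Introduction

A common task in regression is to measure the effect of a covariate $X$ on a response $Y$ while adjusting for a vector $Z$ of $p$ other covariates. A linear adjustment may be wrong, and a fully nonparametric one is impractical unless $p$ is small. The partially linear single-index model (PLSIM) of Carroll et al. (1997), $E(Y|X,Z)=\eta(Z^{\mathrm T}\alpha)+X\beta$, lies between the two. Its promise is that $\beta$ can be estimated at the parametric rate, despite the dimension of $Z$ and the unknown link $\eta$.

Several estimators have been developed [e.g., Yu and Ruppert (2002); Xia and Härdle (2006)]. Liang et al. (2010) studied profile least squares, its efficiency and the associated chi-squared tests. Their results are pointwise limits for fixed $p$ and a smooth, nonconstant link. Cui, Guo and Zhang (2024) allowed $p$ to exceed $n$, under sparsity, smoothness and a minimum signal condition. All of these methods estimate $\alpha$ accurately in order to estimate $\beta$. They leave open what is possible when $\alpha$ cannot be estimated, because the link is weak or rough or because $p$ is large.

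General methods for partially linear models give uniform guarantees by exploiting the residual $X-E(X|Z)$. If $E(X|Z)$ is known, this residual is an instrument in any dimension [Robins, Mark and Newey (1992)]. Otherwise, the error bounds involve nuisance estimation errors or complexities [Chernozhukov et al. (2018); Hirshberg and Wager (2021); Gu et al. (2026)]. When the residual vanishes, that is, without *overlap*, $\beta$ is identified only through functional form [see Escanciano, Jacho-Chávez and Lewbel (2016); Guo, Zheng and Bühlmann (2022)]. Classical minimax theory does not cover this case. The modulus of continuity gives the risk over convex classes [Donoho and Liu (1991)], but it can understate the risk over large unions of convex classes [Cai and Low (2004)]. The PLSIM is such a union, with one member for each direction in $\mathbb R^p$.

We show that the modulus is nevertheless attained. For every known design with normal $Z$, the entire PLSIM is no harder than its hardest two-point submodel, up to a universal constant. There is no logarithmic loss and no dependence on $p$. The relevant measure of information is $\kappa^2$, which can be arbitrarily smaller than the semiparametric information. The same quantity determines the length of uniformly valid intervals in the classical setting of an unknown design with fixed $p$.

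Our construction starts from the fact that weighted average derivatives of a ridge function are proportional to its index [Powell, Stock and Stoker (1989)]. This produces a matrix regression with a rank-one nuisance term, as in panels with weak factors [Zhu (2019); Armstrong, Weidner and Zeleneev (2022)]. We remove that term by $2\times2$ minors, in the spirit of Holtz-Eakin, Newey and Rosen (1988). The main work is to find instruments that retain a fixed fraction of $\kappa$ for every design, and to control their noise independently of their number.

Section 2 gives the minimax rate and the estimator. Section 3 treats tests and intervals under an unknown design. Section 4 presents examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Minimax estimation procedure

Let $(Y_i,X_i,Z_i)$, $i=1,\ldots,n$, be a random sample from
$$Y=\eta(Z^{\mathrm T}\alpha)+X\beta+\varepsilon,\tag{2.1}$$
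where $X$ is scalar and $Z\in\mathbb R^p$, $p\ge2$. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean or Frobenius norm. The letters $c$ and $C$ denote positive universal constants, and $0<\gamma\le1/8$ is an error probability.

A *ridge function* is a square-integrable function of the form $g(z^{\mathrm T}a)$. Let $\mathcal R$ be the set of all of them. For a square-integrable variable $U$, define
$$\kappa(U)=\inf_{f_1,f_2\in\mathcal R}\|U-f_1(Z)-f_2(Z)\|,\qquad d(U)=\inf_{\Pi}\|U-E(U|P_\Pi Z)\|,$$
where $P_\Pi$ projects onto a two-dimensional subspace $\Pi$. Both functionals are 1-Lipschitz, and $d\le\kappa$. With $m(Z)=E(X|Z)$,
$$\kappa^2(X)=\|X-m\|^2+\kappa^2(m).\tag{2.2}$$
The first term measures overlap, and the second measures the information supplied by the single-index structure.

### 2.1. The minimax rate

Each result uses some of the following conditions.

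(i) $|X|\le1$.

(ii) The link is measurable with $|\eta|\le\sigma$. Moreover, $E(\varepsilon|Z)=0$ and $E(\varepsilon^2|Z)\le\sigma^2$, where $\sigma$ is known.

(iii) $E(\varepsilon|X,Z)=0$ and $E(\varepsilon^2|X,Z)\le\sigma^2$.

(iv) $Z\sim N(0,I_p)$.

(v) $Z$ has a known density $e^{-V}$, with $V$ smooth and $\lambda I\preceq\nabla^2V\preceq I$ for some $\lambda>0$.

By affine invariance, (iv) covers every known nonsingular normal law.

Fix the law of $(X,Z)$, and let estimators use it. Define $R_n(\gamma)$ as the infimum of those $r$ for which some estimator satisfies $P(|\hat\beta-\beta|>r)\le\gamma$ for all $\alpha$, all $\beta$, and all links and errors obeying (ii) and (iii).

**Theorem 1.** *Assume* (i) *and* (iv)*, and write $\kappa=\kappa(X)$.*

(a) *If $n\kappa^2\ge C\log(1/\gamma)$, then*
$$R_n(\gamma)\le C\,\frac{\sigma}{\kappa}\sqrt{\frac{\log(1/\gamma)}n}.$$

(b) *Let $\kappa>0$, and choose $L$ so that $\|X-f_1-f_2\|\le2\kappa$ for some ridge functions bounded by $L$. If $n\kappa^2\ge L^2\log(1/\gamma)$, then*
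$$R_n(\gamma)\ge c\,\frac{\sigma}{\kappa}\sqrt{\frac{\log(1/\gamma)}n}.$$

(c) *If $\kappa=0$, then $\sqrt nR_n(\gamma)\to\infty$.*

Thus uniformly root-$n$ estimation is possible exactly when $\kappa>0$.

**Remark 1.** The lower bound uses two parameter values, whose links can be taken smooth and of size $O(n^{-1/2})$. For large $n$, restricting $\eta$ to a smoothness ball, or revealing that $\alpha$ is one of those two directions, improves the minimax error by at most a universal factor.

### 2.2. Construction of the estimator

The construction needs only the law of $Z$ and a working approximation $\tilde m\in L^2$ of $m$, either fixed or fitted on an independent sample. Put $\tilde\kappa=\kappa(\tilde m)$ under (iv), or $\tilde\kappa=\lambda^{1/2}d(\tilde m)$ under (v), and suppose that $\tilde\kappa>0$.

**Theorem 2.** *Under* (iv) *or* (v)*, there is a function $A$ from $\mathbb R^p$ to a Euclidean space $\mathcal K$ such that $E\langle U,A(Z)\rangle^2\le|U|^2$ for all $U\in\mathcal K$, and the map $\Phi g=E\{g(Z)A(Z)\}$ has one of two properties:*

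(a) *$\dim\mathcal K\le9$, and $s:=\inf_{f_1,f_2\in\mathcal R}|\Phi(\tilde m-f_1-f_2)|\ge c\tilde\kappa$;*

(b) *$\mathcal K=\mathbb R^{r\times r}$ with $r\le p$, every $\Phi f$ with $f\in\mathcal R$ has rank at most one, $s:=|\Phi\tilde m|\ge c\tilde\kappa$, and $\|\Phi\tilde m\|_{\rm op}^2\le2s^2/5$.*

Divide the sample into $J=\lceil8\log(1/\gamma)\rceil$ batches, each consisting of four blocks of size $n_1=\lfloor n/(4J)\rfloor$. Within a batch, let
$$G_j(b)=\frac1{sn_1}\sum_{i\in\text{block }j}(Y_i-bX_i)A(Z_i),\qquad\tau^2=\frac{2\sigma^2}{s^2n_1}.$$
In case (a), the batch accepts $b$ if the distance from $G_1(b)$ to $\Phi\mathcal R$ is at most $9\tau$.

In case (b), that distance would accumulate noise from $r^2$ coordinates, so we use a different statistic. Put $M=\Phi\tilde m/s$. Section A.3 constructs a symmetric bilinear map $B:\mathcal K\times\mathcal K\to\mathcal K$ with
$$B(M,U)=U\ \text{ for all }U,\qquad B(F,F)=0\ \text{ if }\operatorname{rank}F\le1.\tag{2.3}$$
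It also constructs a positive semidefinite operator $\rho$ on $\mathcal K$. Both depend only on $M$. Write $\langle U,W\rangle_\rho=\langle U,\rho W\rangle$ and
$$N(b)=\langle B(G_1,G_2),B(G_3,G_4)\rangle_\rho,\qquad D(b)=\langle G_1,G_2\rangle_\rho.$$
The batch accepts $b$ if
$$N(b)\le C_0\tau^2\{|D(b)|+\tau^2\},\tag{2.4}$$
where $C_0$ is a universal constant.

Let $\mathcal I$ be the set of values accepted by more than half of the batches. Take $\hat\beta$ to be any point of $\mathcal I$, or zero if $\mathcal I$ is empty.

**Theorem 3.** *Assume* (i)*,* (ii) *and either* (iv) *or* (v)*. Let $n\ge C\log(1/\gamma)$.*

(a) *Whatever the quality of $\tilde m$, $P(\beta\in\mathcal I)\ge1-\gamma$.*

(b) *If $\|\tilde m-m\|\le c\tilde\kappa$ and $n\tilde\kappa^2\ge C\log(1/\gamma)$, then, with probability at least $1-\gamma$, $\beta\in\mathcal I$ and*
$$\sup_{b\in\mathcal I}|b-\beta|\le C\,\frac{\sigma}{\tilde\kappa}\sqrt{\frac{\log(1/\gamma)}n}.$$

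Condition (iii) is not assumed, so $X$ may be correlated with $\varepsilon$. Neither $\alpha$ nor $\eta$ is estimated, and $\tilde m$ need not be consistent.

## 3. Hypothesis tests under an unknown design

We now consider $H_0:\beta=b$ versus $H_1:\beta\ne b$ when the law of $(X,Z)$ is fixed but unknown. In place of (i)–(v), assume the following.

(A) $EX^2<\infty$, and $Z$ takes values in a bounded open convex set $\Omega\subset\mathbb R^p$, on which its density $f_Z$ is bounded away from zero and infinity.

(B) The error is $N(0,\sigma^2)$ and independent of $(X,Z)$. The sum of $\sup|\eta|$ and the total variation of $\eta$ is at most $L$. Both $\sigma$ and $L>0$ are known.

Let $\mathcal F$ be the class of ridge functions allowed by (B), and use boldface for vectors of sample values. For a subspace $S\subset\mathbb R^n$ chosen from the covariates, define the projected profile criterion and its threshold by
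$$Q_S(b)=\inf_{f\in\mathcal F}|P_S(\mathbf Y-b\mathbf X-\mathbf f)|^2,\qquad t_S=\sigma\bigl\{\sqrt{\dim S}+\sqrt{2\log(1/\gamma)}\bigr\}.$$
We reject $H_0$ when $Q_S(b)>t_S^2$. The accepted values lie in an interval of half-length
$$h_S=\tfrac12\sup\Bigl\{|b|:\inf_{f,f'\in\mathcal F}|P_S(b\mathbf X-\mathbf f+\mathbf f')|\le2t_S\Bigr\}.$$
Choose $S$ to minimize $h_S$ to within $1/n$, and report such an interval. Its half-length $\hat h$ depends only on the covariates. Let $z_\gamma$ be the upper $\gamma$ quantile of $N(0,1)$.

**Theorem 4.** *Assume* (A) *and* (B)*, and write $\kappa=\kappa(X)$.*

(a) *Conditionally on the covariates, the interval covers $\beta$ with probability at least $1-\gamma$, for all $n$, $\alpha$, $\beta$ and $\eta$.*

(b) *For each $0<\kappa'<\kappa$, with probability tending to one,*
$$\sqrt n\,\hat h\le\sigma\sqrt{2\log(1/\gamma)}/\kappa'+O_P(1),$$
*where the $O_P(1)$ term does not depend on $\gamma$.*

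(c) *Suppose that an interval has property* (a) *and that its half-length $h$ depends only on the covariates. For each $\kappa'>\kappa$, $\sqrt n\,h\ge\sigma z_\gamma/\kappa'$ with probability tending to one.*

As $\gamma\to0$, $z_\gamma\sim\sqrt{2\log(1/\gamma)}$. The optimal half-length is therefore equivalent to $\sigma z_\gamma/(\kappa\sqrt n)$ when $n\to\infty$ and then $\gamma\to0$.

## 4. Examples

**Example 4.1.** Let $Z\sim N(0,I_p)$ and $X=1\{|Z|^2>p\}$, so there is no overlap. By rotation invariance and the central limit theorem, $d(X)\to1/2$ as $p\to\infty$. Theorem 1 gives error $C\sigma\sqrt{\log(1/\gamma)/n}$ for all large $p$, whatever the ratio $p/n$. In contrast, when $p\ge n$, a linear link interpolates $Y_i-bX_i$ for every $b$, so the local linear profile criterion carries no information about $\beta$.

**Example 4.2.** For normal errors of unit variance, the semiparametric information for $\beta$ is
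$$I(\alpha,\eta)=\inf_{g,v}\|X-g(Z^{\mathrm T}\alpha)-\eta'(Z^{\mathrm T}\alpha)Z^{\mathrm T}v\|^2.$$
Let $Z$ be uniform on $(0,1)^2$ and $X=Z_1^3+Z_2^3+tU$, with $U$ independent and standard normal. Then $\kappa=|t|$.

Fix a smooth bump $\psi\ge0$ in the square, and let $u\perp\alpha$ be a unit vector. The function $\partial_u^2\psi$ is orthogonal to both terms subtracted above. Moreover, $E(X\partial_u^2\psi)=6\int\psi\,(u_1^2z_1+u_2^2z_2)\,dz$ is bounded away from zero. Hence $I(\alpha,\eta)$ is bounded below uniformly in $\alpha$, $\eta$ and $t$. The pointwise efficient variance stays bounded as $t\to0$, while the lower bound in Theorem 4(c) diverges.

## 5. Discussion

Uniform inference on $\beta$ depends on how well $X$ can be imitated by the difference of two single-index functions. Semiparametric information accounts only for pairs with infinitesimally close indices.

The results have limitations. We treat scalar $X$ and bounded links, and the dimension-free bounds use the law of $Z$. Under (v), we obtain $\lambda^{1/2}d(m)$ rather than $\kappa(m)$, and we do not know whether this gap can be closed. The constants are not optimized, and we make no claim about computational cost. Vector-valued $X$ and multiple-index models are natural next cases.

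## Appendix: Proofs of theorems

### A.1. Proof of Theorem 1

Part (a) uses Theorem 3, which is proved independently below. If $\kappa^2(m)\ge\kappa^2/2$, apply that theorem with $\tilde m=m$.

Otherwise, (2.2) gives $s:=\|X-m\|\ge\kappa/\sqrt2$. Take the scalar instrument $A=\{X-m(Z)\}/s$. Then $EA^2=1$, $E(XA)=s$ and $E(fA)=0$ for all $f\in\mathcal R$. Under (iii), the decomposition (A.8) holds with $F=0$, $M=1$ and $\omega^2=1/(s^2n_1)$. The argument for case (a) in Section A.3 then applies unchanged.

For the lower bounds, take $\kappa'>\kappa$ and bounded ridge functions with $\|X-f_1-f_2\|\le\kappa'$. With independent $N(0,\sigma^2)$ errors, compare the regression functions
$$\delta f_1(Z)\qquad\text{and}\qquad\delta X-\delta f_2(Z).\tag{A.1}$$
Their coefficients are $0$ and $\delta$. For $\delta=(\sigma/\kappa')\{\log(1/\gamma)/(2n)\}^{1/2}$, the Kullback–Leibler divergence is at most $\frac14\log(1/\gamma)$.

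By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge\frac12\gamma^{1/4}>2\gamma$. Hence $R_n(\gamma)\ge\delta/2$ whenever $\delta\sup|f_j|\le\sigma$ for $j=1,2$. Taking $\kappa'=2\kappa$ proves (b). When $\kappa=0$, $\kappa'$ is arbitrarily small, which proves (c). ∎

### A.2. Proof of Theorem 2

Step I constructs the matrix instruments. Step II reduces the remaining normal case to the plane. Step III proves a division inequality, and Step IV uses it to construct nine instruments.

The moment bound on $A$ makes $\Phi$ a contraction. We may therefore replace $\tilde m$ by an arbitrarily close function $m_0$, provided that we prove (b) for $m_0$ with $1/3$ in place of $2/5$.

*Step I.* Assume (v), and take $m_0\in C_c^\infty$. For a vector field $v\in C_c^\infty$, put $\nabla^*v=v^{\mathrm T}\nabla V-\operatorname{div}v$. Integration by parts gives
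$$E(\nabla^*v)^2=E(v^{\mathrm T}\nabla^2V\,v)+E\operatorname{tr}\{(Dv)^2\},\tag{A.2}$$
where $Dv$ is the Jacobian matrix.

For $0\prec\Sigma\preceq I$, let $H_\Sigma$ be the completion of $C_c^\infty$ under the squared norm $E\psi^2+E|\Sigma^{1/2}\nabla\psi|^2$. By (A.2), $T\psi=\nabla^*(\Sigma^{1/2}\psi)$ extends to a contraction from $\mathbb R^p\otimes H_\Sigma$ to $L^2$. For smooth $g$ with bounded gradient,
$$\langle T^*g,\psi\rangle=E(\psi^{\mathrm T}\Sigma^{1/2}\nabla g).$$
Thus $T^*f$ has rank at most one for smooth ridge functions with bounded gradient. By density, this holds for all $f\in\mathcal R$.

Let $h_i\in H_\Sigma$ represent the functional $\psi\mapsto E(\psi\,\partial_im_0)$, and let $\Gamma(\Sigma)$ be the Gram matrix of $h_1,\ldots,h_p$. It is continuous in $\Sigma$ and bounded by $L_0I$, where $L_0=E|\nabla m_0|^2$. The squared singular values of $T^*m_0$ are the eigenvalues of $\Sigma^{1/2}\Gamma(\Sigma)\Sigma^{1/2}$.

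We choose $\Sigma$ by a truncated version of the scaling of Tyler (1987) and Forster (2002). Put $\theta=\lambda d^2(m_0)/6$ and $\phi(x)=\theta/\max(\theta,x)$. The map $\Sigma\mapsto\phi\{\Gamma(\Sigma)\}$ preserves the compact convex set $\{\phi(L_0)I\preceq\Sigma\preceq I\}$, so Brouwer's theorem gives a fixed point.

At that point, the squared singular values are $\min(g_i,\theta)$, where the $g_i$ are the eigenvalues of $\Gamma(\Sigma)$. We claim that their sum is at least $3\theta$. This is clear if three of the $g_i$ exceed $\theta$. Otherwise, $\Sigma\succeq I-P_\Pi$ for some plane $\Pi$.

In the latter case, let $\mathcal Lu=\nabla^*(\Sigma\nabla u)$. For $u\in C_c^\infty$, the field $\psi=\Sigma^{1/2}\nabla u$ satisfies $T\psi=\mathcal Lu$. By (A.2) and the convexity of $V$,
$$E|\Sigma^{1/2}\nabla^2u\,\Sigma^{1/2}|^2\le\|\mathcal Lu\|^2.$$
Therefore
$$\langle m_0,\mathcal Lu\rangle^2\le\|T^*m_0\|^2\{\langle u,\mathcal Lu\rangle+\|\mathcal Lu\|^2\}.$$
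The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ [Bakry, Gentil and Ledoux (2014), Section 3.2]. The inequality thus extends to $u=(I+\mathcal L)^{-1}m_0$, for which it gives
$$\|T^*m_0\|^2\ge\|m_0-u\|^2+E|\Sigma^{1/2}\nabla u|^2.$$
A density whose potential has Hessian at least $\lambda I$ satisfies $\lambda\operatorname{Var}(u)\le E|\nabla u|^2$ [Brascamp and Lieb (1976)]. Applying this conditionally on $P_\Pi Z$ yields
$$\|T^*m_0\|^2\ge\|m_0-u\|^2+\lambda\|u-E(u|P_\Pi Z)\|^2\ge\lambda d^2(m_0)/2=3\theta.$$

Now write the singular value decomposition $T^*m_0=\sum_{k\le r}s_k\,a_k\otimes\psi_k$, and set $A_{kl}=T(a_k\otimes\psi_l)$. Since $s_k^2\le\theta$ and $\sum s_k^2\ge3\theta$, property (b) follows.

*Step II.* Assume (iv). If $d(\tilde m)\ge\tilde\kappa/3$, Step I applies with $\lambda=1$. Otherwise, $\kappa\{E(\tilde m|P_\Pi Z)\}\ge2\tilde\kappa/3$ for some plane $\Pi$.

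Conditioning on $P_\Pi Z$ maps ridge functions to ridge functions of $P_\Pi Z$. Using instruments that depend only on $P_\Pi Z$, it therefore suffices to prove (a) for $p=2$ and a polynomial $m_0$ of degree at most $\nu$, where $\nu\ge2$.

Identify the Hermite polynomial $He_i(z_1)He_j(z_2)$ with the monomial $z_1^iz_2^j$. For the rest of this proof, products are taken after this identification. The resulting Fischer inner product is rotation invariant, and the monomials are orthogonal with squared norms $i!\,j!$. In particular,
$$\|z_1u\|^2=(i+1)\|u\|^2,\qquad\|z_2u\|^2=(j+1)\|u\|^2\qquad\text{for }u=z_1^iz_2^j.\tag{A.3}$$
Hence multiplication by a unit linear form never decreases the norm.

Let $\ell\ne0$ be a linear form vanishing at a direction $\alpha$. Rotating so that $\ell\propto z_1$ shows that its multiples are exactly the polynomials orthogonal to all ridge functions with direction $\alpha$. Consequently, the projection $w$ of $m_0$ onto the multiples of $\ell_1\ell_2$ of degree at most $\nu$ satisfies
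$$\|w\|\ge\kappa(m_0)\tag{A.4}$$
when $\ell_1$ and $\ell_2$ are independent. By continuity, (A.4) holds for all nonzero $\ell_1,\ell_2$.

*Step III.* Let $\ell\ne0$ and $\ell'$ be linear forms with $|\ell'|\le\sqrt2|\ell|$, and let $\bar\ell$ be the component of $\ell'$ orthogonal to $\ell$. We show that every polynomial $\psi$ admits a decomposition with
$$\ell\psi=\ell\psi'+\bar\ell^{\,2}\psi'',\qquad\|Qe\psi'\|+\|Qee'\psi''\|\le C\|Q\ell\psi\|,\tag{A.5}$$
simultaneously for all $e,e'\in\{\ell,\ell'\}$ and all products $Q$ of at most two linear forms.

We may take $\ell=z_1$ and $\bar\ell=tz_2$ with $0\le t\le\sqrt2$, and it suffices to consider $e,e'\in\{z_1,tz_2\}$. Different degrees are orthogonal, so let $\psi$ be homogeneous of degree $k$. Put $K=t^2k/8\le k/4$. If $K<1$, then $t^2(k+3)\le14$, and (A.3) shows that $\psi'=\psi$, $\psi''=0$ works.

Suppose that $K\ge1$. Fix a smooth $\varphi$ equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Let the operator $\chi$ multiply $z_1^iz_2^j$ by $\varphi(i/K)$. It commutes with $z_2$. Its $l$-fold commutator with $z_1$ raises $i$ by $l$ and multiplies by an $l$th difference of $\varphi(i/K)$, which vanishes for $i\ge K$. For $l\le3$, this commutator has norm at most $CK^{-l}(K+l)^{l/2}\le C$.

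Commute $\chi$ past each linear factor, and recall that unit factors do not decrease norms. This gives $\|Q'\chi\psi\|\le C\|Q'\psi\|$ for every product $Q'$ of at most three linear forms.

Set $\psi'=\psi-\chi\psi$ and $\psi''=z_1(\chi\psi)/(tz_2)^2$. The latter is a polynomial, because the monomials of $\chi\psi$ have $j>3k/4\ge3$.

The monomials of $Q\psi'$ have $i\ge K/2$, so $t^2(j+1)\le16(i+1)$. Those of $Qe\psi''$ have $i<K+4$ and $j\ge k/4$, so $i+1\le3t^2(j+1)$. By (A.3),
$$\|Qe\psi'\|\le C\|Qz_1\psi'\|,\qquad\|Qee'\psi''\|\le C\|Q(tz_2)^2\psi''\|=C\|Qz_1\chi\psi\|.$$
Together with the bound for $\chi$, this proves (A.5).

Next take two such pairs $(\ell_1,\ell_1')$ and $(\ell_2,\ell_2')$, and put
$$u_1=\ell_1\ell_2,\qquad u_2=\ell_1'\ell_2',\qquad u_3=\ell_1\ell_2'+\ell_1'\ell_2.$$
We claim that every $w=\ell_1\ell_2\psi$ can be written, with $\deg\phi_a\le\deg w-2$, as
$$w=\sum_{a=1}^3u_a\phi_a,\qquad\|e_1e_2\phi_a\|\le C\|w\|\quad\text{for all }e_i\in\{\ell_i,\ell_i'\}.\tag{A.6}$$
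Apply (A.5) to the first pair with $Q=\ell_2$. Then apply it to both resulting polynomials for the second pair, with $Q=e_1$ and $Q=e_1e_1'$, respectively. We obtain
$$w=\ell_1\ell_2\psi_0+\ell_1\bar\ell_2^{\,2}\psi_1+\bar\ell_1^{\,2}\ell_2\psi_2+\bar\ell_1^{\,2}\bar\ell_2^{\,2}\psi_3.$$
Each term has norm at most $C\|w\|$ after its displayed linear factors with subscript $i$ are replaced by any members of $\{\ell_i,\ell_i'\}$.

Expand each $\bar\ell_i$ in $\ell_i$ and $\ell_i'$, which gives bounded coefficients. A resulting product of three or four factors either contains $u_1$ or $u_2$, or uses only $\ell_1,\ell_2'$, or uses only $\ell_1',\ell_2$. In the second case, substitute $\ell_1\ell_2'=u_3-\ell_1'\ell_2$ once. This leaves a multiple of $u_3$ and a product containing $u_1$ or $u_2$. The third case is symmetric. These substitutions preserve the number of factors with each subscript, so (A.6) follows.

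*Step IV.* Identify binary quadratic forms with vectors $q\in\mathbb R^3$, and write the discriminant as $q^{\mathrm T}\Delta q$. The matrix $\Delta$ has signature $(+,+,-)$, and $q$ factors over $\mathbb R$ exactly when $q^{\mathrm T}\Delta q\ge0$. Let
$$\mathcal C=\{\Sigma\succeq0:\operatorname{tr}(\Delta\Sigma)\ge0\}.$$
For nonzero $\Sigma=\sum_aq_aq_a^{\mathrm T}\in\mathcal C$, define
$$\|\psi\|_\Sigma^2=\sum_a\|q_a\psi\|^2,\qquad q^{\mathrm T}\Gamma(\Sigma)q=\max_{\psi\ne0,\ \deg\psi\le\nu-2}\frac{\langle m_0,q\psi\rangle^2}{\|\psi\|_\Sigma^2}.$$
The matrix $\Gamma(\Sigma)$ is continuous in $\Sigma$. We first show that
$$\operatorname{tr}\{\Gamma(\Sigma)\Sigma\}\ge c\,\kappa^2(m_0)\qquad\text{for positive definite }\Sigma\in\mathcal C.\tag{A.7}$$

Choose $q_1,q_2,q_3$ to be $\Delta$-orthogonal, with discriminants $d_1\ge d_2>0>d_3$. Their sum is nonnegative, so $|d_3|\le2d_1$. Factor $q_1=y_1y_2$ into independent linear forms. Orthogonality forces the $y_1y_2$ coefficients of $q_2$ and $q_3$ to vanish. After a reciprocal rescaling of $y_1$ and $y_2$, we have, up to signs,
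$$q_2=b_2(y_1^2-y_2^2),\qquad q_3=b_3(y_1^2+y_2^2),\qquad0<b_2,b_3\le1.$$

Let $t=\max(b_2,b_3)$. For $x\in\mathbb R^2$, set
$$L_1(x)=x_1y_1+tx_2y_2,\qquad L_2(x)=x_1y_2\pm tx_2y_1,$$
with the plus sign exactly when $t=b_3$. Then
$$L_1(x)L_2(x)=(x_1^2\pm t^2x_2^2)q_1+x_1x_2\,t(y_2^2\pm y_1^2).$$
For bounded $x$, this is a combination of the $q_a$ with bounded coefficients. Conversely, each $q_a$ is a bounded combination of the four products $L_1(x)L_2(x')$, with $x$ and $x'$ ranging over any orthonormal basis.

Choose a unit $x$ bisecting the smaller angle between the leading right singular directions of $L_1$ and $L_2$. Take a unit $x'\perp x$, and put $\ell_i=L_i(x)$ and $\ell_i'=L_i(x')$. Then $|\ell_i'|\le\sqrt2|\ell_i|$. By polarization, $u_1,u_2,u_3$ are bounded combinations of the $q_a$.

Applying (A.6) to the polynomial $w$ in (A.4) therefore gives $w=\sum_aq_a\tilde\phi_a$ with $\|\tilde\phi_a\|_\Sigma\le C\|w\|$. Hence
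$$\|w\|^2=\sum_a\langle m_0,q_a\tilde\phi_a\rangle\le C[\operatorname{tr}\{\Gamma(\Sigma)\Sigma\}]^{1/2}\|w\|,$$
which proves (A.7).

We now select $\Sigma$ by a log-determinant criterion, as in optimal design [Kiefer and Wolfowitz (1960)]. For $\epsilon>0$, let $S(\Sigma)$ minimize
$$\operatorname{tr}[\{\Gamma(\Sigma)+\epsilon I\}S]-\log\det S$$
over $S\in\mathcal C$. By strict convexity and coercivity, the minimizer is unique, positive definite and continuous in $\Sigma$. Brouwer's theorem, applied to $S(\Sigma)/\operatorname{tr}S(\Sigma)$, gives $\Sigma=\theta S(\Sigma)$ with $\operatorname{tr}\Sigma=1$ and $\theta>0$.

Write $\Gamma=\Gamma(\Sigma)$. Optimality in the directions $\pm S$ and $qq^{\mathrm T}$ yields
$$3\theta=\operatorname{tr}(\Gamma\Sigma)+\epsilon,\qquad q^{\mathrm T}(\Gamma+\epsilon I)q\ge\theta\,q^{\mathrm T}\Sigma^{-1}q\quad\text{if }q^{\mathrm T}\Delta q\ge0.$$
Since $\Sigma^{-1}\succeq I$, (A.7) and a small choice of $\epsilon$ give $q^{\mathrm T}\Gamma q\ge c\kappa^2(m_0)\,q^{\mathrm T}\Sigma^{-1}q$ for all such $q$.

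Let $\psi_q$ represent $\psi\mapsto\langle m_0,q\psi\rangle$ in the $\Sigma$-inner product. It is linear in $q$, so the products $q\psi_q$ span a space $W$ of dimension at most nine. Cauchy–Schwarz gives $\|q\psi\|^2\le(q^{\mathrm T}\Sigma^{-1}q)\|\psi\|_\Sigma^2$. Therefore, for every nonzero factorable $q$,
$$\frac{\langle m_0,q\psi_q\rangle}{\|q\psi_q\|}\ge\Bigl(\frac{q^{\mathrm T}\Gamma q}{q^{\mathrm T}\Sigma^{-1}q}\Bigr)^{1/2}\ge c\,\kappa(m_0).$$
Given $f_1,f_2\in\mathcal R$, choose such a $q$ vanishing at both of their directions. Then $q\psi_q$ is orthogonal to $f_1+f_2$. Taking the components of $A$ to be an orthonormal basis of $W$ proves (a). ∎

### A.3. Proof of Theorem 3

Let $f$ be the true ridge function, $F=\Phi f/s$, $M=\Phi\tilde m/s$ and $\delta=\beta-b$. Then
$$G_j(b)=F+\delta M+\xi_j+\delta\zeta_j,\qquad E\langle U,\xi_j\rangle^2\le\tau^2|U|^2,\quad E\langle U,\zeta_j\rangle^2\le\omega^2|U|^2,\tag{A.8}$$
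where $\omega^2=(n_1^{-1}+\|\tilde m-m\|^2)/s^2$. The pairs $(\xi_j,\zeta_j)$ are independent across blocks and do not depend on $b$. Under the assumptions of Theorem 3(b), $\omega$ is below any prescribed universal constant.

It suffices to find, for each batch, an event of probability at least $3/4$ on which $\beta$ is accepted and, if $\omega$ is small, every accepted $b$ has $|\delta|\le C\tau$. By Hoeffding's inequality, these events occur in more than half of the batches with probability at least $1-e^{-J/8}\ge1-\gamma$. Both conclusions then follow.

In case (a) of Theorem 2, Markov's inequality gives $|\xi_1|\le9\tau$ and $|\zeta_1|\le9\omega$ with probability at least $7/9$. On this event, $\beta$ is accepted, and every accepted $b$ satisfies $|\delta|\le18\tau+9\omega|\delta|$. We treat case (b) in three steps.

*Step I: the bilinear map.* Define an orthogonal projection $R$ on $\mathcal K\otimes\mathcal K$ by
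$$R(U\otimes W)_{ij,kl}=\tfrac14(U_{ik}W_{jl}-U_{jk}W_{il}-U_{il}W_{jk}+U_{jl}W_{ik}).$$
This expression is symmetric in $U$ and $W$, and it vanishes when $U=W$ has rank one. Put $R_MW=R(M\otimes W)$. Direct expansion gives
$$4|R_MW|^2=|W|^2+\langle M,W\rangle^2-|M^{\mathrm T}W|^2-|MW^{\mathrm T}|^2\ge|W|^2/5.$$
Thus $B=(R_M^*R_M)^{-1}R_M^*R$ satisfies (2.3). As an operator from $\mathcal K\otimes\mathcal K$ to $\mathcal K$, it has $\|B\|_{\rm op}^2\le20$.

*Step II: the seminorm.* Write $B_U=B(U,\cdot)$ and $|U|_\rho^2=\langle U,U\rangle_\rho$. We construct $\rho$ with Hilbert–Schmidt norm $\|\rho\|_{\rm HS}\le12$ such that, for all $U$,
$$\|B_U^*\rho B_U\|_{\rm HS}\le40|U|_\rho^2,\qquad\langle M,U\rangle^2+|\langle M,B(U,U)\rangle|\le|U|_\rho^2.\tag{A.9}$$

Fix an orthonormal basis $(e_k)$ of $\mathcal K$. Given $\varrho\succeq0$, define symmetric operators $T_{kl}$ by
$$\langle U,T_{kl}U\rangle=\langle U\otimes e_k,B^*\varrho B(U\otimes e_l)\rangle.$$
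Put $\varrho^+=(\sum_{k,l}T_{kl}^2)^{1/2}$. Then $\|\varrho^+\|_{\rm HS}\le\|B^*\varrho B\|_{\rm HS}\le20\|\varrho\|_{\rm HS}$.

If $\sum c_{kl}^2=1$, then $(\sum c_{kl}T_{kl})^2\preceq\sum T_{kl}^2$. Operator monotonicity of the square root gives $\sum c_{kl}T_{kl}\preceq\varrho^+$. Maximizing over $(c_{kl})$ yields
$$\|B_U^*\varrho B_U\|_{\rm HS}\le\langle U,\varrho^+U\rangle.$$

Let $H$ be the symmetric operator with $\langle U,HU\rangle=\langle M,B(U,U)\rangle$, so that $\|H\|_{\rm HS}\le\sqrt{20}$. Following the iteration of Rubio de Francia (1984), set
$$\rho_0=M\otimes M+(H^2)^{1/2},\qquad\rho_{j+1}=\rho_j^+,\qquad\rho=\sum_{j\ge0}40^{-j}\rho_j.$$
Then $\|\rho\|_{\rm HS}\le2\|\rho_0\|_{\rm HS}\le12$. The first inequality in (A.9) follows by summing the preceding bound, and the second follows from $\rho\succeq\rho_0$.

*Step III: signal and noise.* Put
$$G=F+\delta M,\qquad x=2F+\delta M,\qquad a=|F|_\rho+|\delta|,\qquad t=\tau+\omega|\delta|.$$
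By (2.3), $B(G,G)=\delta x$ and $B(x,x)=2\delta x-\delta^2M$. Taking the inner product of the second identity with $M$ and using (A.9) gives $\delta^2\le2|\delta||x|_\rho+|x|_\rho^2$. Thus $|\delta|\le3|x|_\rho$. Since $|M|_\rho^2\le12$, it follows that
$$|x|_\rho\ge ca.\tag{A.10}$$

For a random vector $v$, define $[v]^2=\|E(\rho^{1/2}v\otimes\rho^{1/2}v)\|_{\rm HS}$. For deterministic $v$, $[v]=|v|_\rho$. For independent $v$ and $v'$,
$$E\langle v,v'\rangle_\rho^2\le[v]^2[v']^2.$$
Let $e$ and $e'$ be independent, with second-moment operators at most $I$. The same bound then holds for $e\otimes e'$. By Steps I and II,
$$[e]\le C,\qquad[B(U,e)]\le C|U|_\rho,\qquad[B(e,e')]\le C.$$

Expand $N(b)$ and $D(b)$ using (A.8). Each of the boundedly many terms is a power of $\delta$ times a variable that does not depend on $b$. Apply the preceding bounds to $\xi_j/\tau$ and $\zeta_j/\omega$, and add the normalized absolute values of the noise terms. This produces a variable $\Xi$ with $E\Xi\le C$ such that, simultaneously for all $b$,
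$$\bigl|N(b)-\delta^2|x|_\rho^2\bigr|\le\Xi\{|\delta|at(a+t)+t^2(a+t)^2\},$$
$$\bigl|D(b)-|G|_\rho^2\bigr|\le\Xi\,t(a+t).$$
Choose a universal $K\ge1$ with $P(\Xi\le K)\ge3/4$, and work on that event.

At $b=\beta$, these inequalities give $a^2\le2|D(\beta)|+3K^2\tau^2$ and $N(\beta)\le2K\tau^2(a^2+\tau^2)$. Hence (2.4) holds with $C_0=8K^3$.

Now suppose that $\omega\le\epsilon$ and $|\delta|\ge\tau/\epsilon$, for a small universal $\epsilon$. Then $t\le2\epsilon|\delta|\le a$. By (A.10),
$$N(b)\ge(c-CK\epsilon)\delta^2a^2,\qquad|D(b)|+\tau^2\le CKa^2.$$
For $\epsilon$ small enough, these bounds contradict (2.4). Every accepted $b$ therefore has $|\delta|<\tau/\epsilon$. ∎

### A.4. Proof of Theorem 4

We have $Q_S(\beta)\le|P_S\boldsymbol\varepsilon|^2$. Gaussian concentration bounds the conditional probability of $|P_S\boldsymbol\varepsilon|>t_S$ by $\gamma$, which proves (a).

For (b), fix $\kappa'<\kappa''<\kappa$. Consider the compact set of triples $a=(\Pi,u,v)$, where $u$ and $v$ are unit vectors in the plane $\Pi$. Let $\mathcal N_a\subset L^2(\Omega)$ consist of the distributional solutions of
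$$(I-P_\Pi)\nabla g=0,\qquad\partial_u\partial_vg=0.$$
Every sum of two ridge functions belongs to some $\mathcal N_a$.

Conversely, every $g\in\mathcal N_a$ is a limit of such sums. By dilating about an interior point and mollifying, we may suppose that $g$ is a smooth solution on a convex neighborhood of $\bar\Omega$. It then depends only on $P_\Pi z$. If $u\ne\pm v$, integrating twice expresses it as a sum of two ridge functions.

If $u=\pm v$, then $g=g_0(z^{\mathrm T}\alpha)+(z^{\mathrm T}u)\,g_1'(z^{\mathrm T}\alpha)$, where $\alpha\in\Pi$ is orthogonal to $u$. The second term is the limit of $\{g_1(z^{\mathrm T}\alpha+tz^{\mathrm T}u)-g_1(z^{\mathrm T}\alpha)\}/t$ as $t\to0$. Hence $X$ is at distance at least $\kappa$ from every $\mathcal N_a$.

By the definition of $\mathcal N_a$, the functions
$$\{\operatorname{div}((I-P_\Pi)\phi)+\partial_u\partial_v\psi\}/f_Z,$$
with $\phi$ and $\psi$ smooth and compactly supported in $\Omega$, are dense in its orthogonal complement among functions of $Z$. Adding $X-m(Z)$ to a suitable one gives $w_a\perp\mathcal N_a$ with $E(Xw_a)>\kappa''\|w_a\|$.

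With $\phi$ and $\psi$ held fixed, this inequality persists for nearby triples, and $w_a$ stays in a finite-dimensional space. A finite subcover therefore yields a finite orthonormal vector $w=(w_1,\ldots,w_k)^{\mathrm T}$ such that
$$|E\{w\,(X-f_1-f_2)\}|\ge\kappa''\qquad\text{for all }f_1,f_2\in\mathcal R.$$

Let $\mathbf W$ be the $n\times k$ matrix of sample values of $w$, and let $S$ be its column space. The law of large numbers gives $\mathbf W^{\mathrm T}\mathbf W/n\to I$ and $\mathbf W^{\mathrm T}\mathbf X/n\to E(wX)$.

Each $f\in\mathcal F$ is a signed mixture, of total mass at most $L$, of the constant one and indicators of half-spaces. These indicators form a VC class, and $w$ is square integrable. The maximal inequality for such classes [van der Vaart and Wellner (1996), Theorem 2.14.1] gives
$$\sup_{f\in\mathcal F}|\mathbf W^{\mathrm T}\mathbf f/n-E(wf)|=O_P(n^{-1/2}).$$
Since $|P_S\mathbf v|\ge|\mathbf W^{\mathrm T}\mathbf v|/\|\mathbf W\|_{\rm op}$, with probability tending to one,
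$$|P_S(b\mathbf X-\mathbf f+\mathbf f')|\ge\sqrt n\,\kappa'|b|-O_P(1)$$
uniformly in $b$, $f$ and $f'$. Thus $\sqrt n\,h_S\le t_S/\kappa'+O_P(1)$. Because $k$ does not depend on $\gamma$ and $\hat h\le h_S+1/n$, part (b) follows.

For (c), choose ridge functions with smooth, compactly supported links such that $\|X-f_1-f_2\|<\kappa'$. Use (A.1) with $\delta=2\sigma z_\gamma/(\kappa'\sqrt n)$. Both models satisfy (B) for large $n$.

With probability tending to one, their conditional mean vectors are less than $2\sigma z_\gamma$ apart. Every test between them then has error probabilities summing to more than $2\gamma$. An interval with property (a) and length below $\delta$ would give a test whose sum is at most $2\gamma$. Hence $2h\ge\delta$. ∎
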